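# Wheatstone Bridges and the Average Latency of Oblivious Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study oblivious routing of splittable traffic between arbitrary pairs of nodes in an undirected $n$-node network, under the average-latency cost $\sum_e r_e\,\mathrm{load}(e)^2$. We construct planar networks of treewidth 3 and maximum degree 3, with unit resistances, on which every oblivious scheme has competitive ratio $\Omega(\sqrt{\log n})$.

For bounded treewidth the exponent $1/2$ is optimal: every such network has an oblivious scheme with ratio $O(\sqrt{\log n}\,\log\log n)$. For networks that exclude a fixed minor, including all planar networks, we obtain $O(\log n)$. Both upper bounds are existence results, and both improve on the $O(\log^2 n)$ known for general networks. All three bounds extend to the cost $\sum_e r_e\,\mathrm{load}(e)^p$ for fixed $p>1$.

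## 1 Introduction

An oblivious routing scheme fixes a flow for every pair of nodes before the traffic is known. Harsha, Hayes, Narayanan, Räcke and Radhakrishnan [11] asked what this costs when the latency of a link is proportional to its load. For a single target they proved that electrical flows are $O(\log n)$-competitive, and that every oblivious scheme can be forced to lose $\Omega(\sqrt{\log n})$. Online algorithms lose only a constant factor [2], so this separates oblivious routing from online routing.

Their hard network is a hypercube with an added target, and the argument depends on its many independent directions. This leaves room for a substantial improvement on simple topologies. Could a constant ratio be achieved on planar networks, or at least on planar networks of small treewidth? Harsha et al. also asked how additional commodities could be used in a lower bound. We show that with many targets, three-node-wide tree decompositions, that is, treewidth 3, already allow the loss that they proved for the hypercube.

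**Main Theorem.** *There are planar $n$-node networks of treewidth 3 and maximum degree 3, with identical linear latency functions, on which every oblivious scheme for multicommodity traffic has competitive ratio $\Omega(\sqrt{\log n})$ for average latency.*

We also prove that this example is the worst possible among networks of bounded treewidth, up to a factor $O(\log\log n)$. For planar networks, and more generally for networks excluding a fixed minor, we prove an upper bound of $O(\log n)$. On those networks the guarantee of [11] can therefore be had for arbitrary traffic.

**Proof Techniques.** The lower bound nests Wheatstone bridges. A request between the ends of a slow bridge can cross the bridge or go around it through fast links. A request that is alone should go around. When all requests are present they should all cross, because the detours of all levels pile up on the same fast links. The two ends of a balanced bridge have equal potential, so small bridges give no shortcut to the detours of larger ones (Section 3).

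For the upper bounds we pass to a dual problem in which each edge has a *vector* of lengths, one for each traffic scenario. Routing through sparse covers introduces a bounded number of new vectors at each of $O(\log n)$ distance scales (Section 4). For bounded treewidth we keep a history of the vectors used higher up in a tree decomposition, and penalize coordinates that are new. Balancing the size of the history against the penalties gives the square root (Section 5).

### 1.1 Related Work

For congestion, the optimal oblivious ratio is $\Theta(\log n)$ [15], and the lower bound holds on grids [4]. A congestion bound needs only one overloaded link, so it says little about a sum over all links.

Englert and Räcke [7] obtained ratio $O(\log n)$ for every $\ell_p$-norm of the loads, which is $O(\log^2 n)$ for average latency. They also proved an $\Omega(\log n/\log\log n)$ lower bound for the norm, in a model with general networks and general load functions. Electrical flows achieve $O(\log^2 n)$ for average latency as well, by the localization theorem of Schild, Rao and Srivastava [17] as sharpened by Gurel-Gurevich, Nachmias and Sachdeva [10]; see also [9]. For our cost on planar or bounded-treewidth networks, we know of no earlier upper bound of smaller order and of no unbounded lower bound.

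Several of our tools are borrowed. Our network is a diamond graph [12], in a bounded-degree form like that of Laakso [13]. The bridges join the pairs that Newman and Rabinovich [14] used to bound Euclidean distortion. Playing short routes against long ones is also the idea of the lower bound in [11]. Our duality step is in the spirit of [15, 7]. Routing through sparse covers goes back to Awerbuch and Peleg [3], and the count of scales follows Rao [16]. Dividing current use by cumulative use, as in Section 5, is familiar from adaptive gradient methods [6].

## 2 Definitions and results

A network is a connected undirected graph $G=(V,E)$ with $n$ nodes and resistances $r_e>0$. Edges are oriented arbitrarily, and flows are signed. Fix $p>1$ and put $q=p/(p-1)$.

A *routing* $f$ consists of a unit $s$–$t$ flow $f_{st}$ for every pair of distinct nodes. Under demands $D_{st}\ge0$ its loads and cost are
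$$\mathrm{load}(e)=\sum_{\{s,t\}}D_{st}\,|f_{st}(e)|,\qquad \mathrm{cost}(f,D)=\sum_e r_e\,\mathrm{load}(e)^p .$$
Linear latencies correspond to $p=2$. Let $\mathrm{OPT}(D)=\min_f\mathrm{cost}(f,D)$. An *oblivious scheme* is a routing chosen independently of $D$. Its *competitive ratio* is $\sup_{D\ne0}\mathrm{cost}(f,D)/\mathrm{OPT}(D)$.

The Main Theorem is the case $p=2$ of the following.

**Theorem 2.1.** *For all sufficiently large $n$ there is an $n$-node planar network with treewidth at most 3, maximum degree 3 and unit resistances, on which every oblivious scheme has competitive ratio $\Omega\big((\log n)^{(p-1)/2}\big)$.*

**Theorem 2.2.** *Every network that excludes a fixed graph $H$ as a minor has an oblivious scheme with competitive ratio $O\big((\log n)^{p-1}\big)$.*

**Theorem 2.3.** *Every network of treewidth at most $\tau$ has an oblivious scheme with competitive ratio $O\big((\sqrt{\log n}\,\log\log n)^{p-1}\big)$.*

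Hidden constants depend only on $p$, and on $H$ or $\tau$. In particular, the upper bounds hold for arbitrary resistances.

Besides the minimax theorem and Kakutani's fixed point theorem, we use two known facts.

**Fact 2.4 (Sparse covers [1], [8, Theorem 1]).** *For every $H$ there are constants $\beta,\sigma\ge1$ with the following property. Every $H$-minor-free graph with positive edge lengths has a family of connected node sets, called clusters, such that each cluster has diameter at most $\beta$, each ball of radius 1 lies in some cluster, and each node lies in at most $\sigma$ clusters.*

This applies to graphs of treewidth $\tau$, since they exclude $K_{\tau+2}$.

**Fact 2.5 (Shallow decompositions [5]).** *A graph of treewidth $\tau$ has a rooted tree decomposition of depth $O(\log n)$ whose bags have at most $3\tau+3$ nodes.*

## 3 Planarity isn't enough

We prove Theorem 2.1, allowing unequal resistances at first. Fix a number of levels $L$, and put
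$$R=L^{(p-1)/2},\qquad c_j=2^{(2-p)j}.$$
For linear latencies, $R=\sqrt L$ and $c_j=1$.

**The network.** We define networks $W_j$, each with two *poles*. The network $W_0$ is a single *base edge* of resistance 1. For $1\le j\le L$, the network $W_j$ has poles $o,o'$, four further nodes $x,x',a,b$, and the following parts:

- four copies of $W_{j-1}$, whose poles are identified with $(x,a)$, $(a,x')$, $(x,b)$ and $(b,x')$;
- two *stems* $ox$ and $x'o'$, each of resistance $c_j/(2L)$;
- a *level-$j$ bridge* $ab$, of resistance $Rc_j$.

```
        o
        |
        x
      /   \
     a-----b        Each slanted line is a copy of W_{j-1}.
      \   /
        x'
        |
        o'
```

The poles have degree 1 and all other nodes have degree 3. By induction, $W_j$ has a plane drawing with both poles on the outer face. It also has a tree decomposition of width 3 with both poles in one bag. Indeed, join the bags $\{o,o',x,x'\}$ and $\{x,x',a,b\}$, and attach the decompositions of the four copies to the second bag.

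We work in $W_L$. It has $4^L$ base edges and $4^{L-j}$ bridges of level $j$.

**Lemma 3.1.** *Let $ab$ be a level-$j$ bridge of $W_L$.*

*(a) There is a unit $a$–$b$ flow of cost at most $2c_j$.*

*(b) Every $a$–$b$ path that avoids this bridge contains at least $2^j$ base edges.*

We first deduce the theorem. Fix an oblivious scheme $f$. There are two cases.

*Case 1: some bridge $ab$ has $|f_{ab}(ab)|\ge1/2$.* Let $j$ be its level. Give this pair demand $2^j$, and all other pairs demand 0. The scheme pays at least $Rc_j2^{(j-1)p}$ on the bridge. By Lemma 3.1(a), $\mathrm{OPT}\le2c_j2^{jp}$. The ratio is at least $R/2^{p+1}$.

*Case 2: every bridge $ab$ has $|f_{ab}(ab)|<1/2$.* For every $j$, give demand $2^j$ to the ends of each level-$j$ bridge. Sending each demand over its own bridge shows that
$$\mathrm{OPT}\le\sum_{j=1}^L4^{L-j}\,Rc_j\,2^{jp}=LR\,4^L .$$
In a decomposition of $f_{ab}$ into paths and cycles, paths of total value at least $1/2$ avoid the bridge $ab$. By Lemma 3.1(b), the total load of the scheme on base edges is at least
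$$\sum_{j=1}^L4^{L-j}\cdot2^j\cdot\frac{2^j}{2}=\frac L2\,4^L .$$
By convexity its cost is at least $4^L(L/2)^p$. The ratio is at least $L^{p-1}/(2^pR)=R/2^p$.

Thus every oblivious scheme on $W_L$ has ratio at least $L^{(p-1)/2}/2^{p+1}$.

To obtain unit resistances, rescale so that the smallest resistance is 1, and round all resistances up to integers. This changes the ratio by a factor of at most 2. Then replace each edge $e$ by a path of $r_e$ unit edges. A flow between original nodes is constant along such a path, so its cost is unchanged. Planarity and the bounds on degree and treewidth are preserved, and the network has $2^{O(L)}$ nodes.

Given $n$, take the largest $L$ for which this network has at most $n$ nodes. Then $L=\Omega(\log n)$. Attaching a path to a pole brings the number of nodes to exactly $n$. This proves Theorem 2.1, given the lemma.

*Proof of Lemma 3.1.* Send a unit flow between the poles of $W_j$, splitting it evenly at every level and using no bridges. Its cost $T_j$ satisfies $T_0=1$ and
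$$T_j=c_j/L+4\cdot2^{-p}\,T_{j-1}.$$
Hence $T_j=c_j(1+j/L)\le2c_j$. For (a), send half a unit from $a$ to $b$ through $x$ and half through $x'$. The cost is $4\cdot2^{-p}T_{j-1}\le2c_j$.

A path between the poles of $W_j$ crosses at least two copies of $W_{j-1}$ from pole to pole. By induction it contains at least $2^j$ base edges. A path as in (b) must cross one of the two copies at $a$ and one of the two copies at $b$, which proves (b). ∎

A given pair receives the same nonzero demand in both cases. The lower bound therefore also holds for schemes in which a pair's flow may depend on its own demand.

## 4 Excluding a minor does help

Let $\Omega$ be a finite set, whose elements we think of as traffic scenarios. For vectors in $\mathbb R^\Omega$, the symbol $\|\cdot\|$ denotes the $\ell_q$-norm. Inequalities, maxima and powers of vectors are taken coordinatewise. For nonnegative vectors,
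$$\big\|\max_i v_i\big\|^q\le\sum_i\|v_i\|^q. \tag{4.1}$$
If $\ell$ is a function on edges and $P$ is a walk, $\ell(P)$ is the sum of $\ell$ along $P$. A *random route* between two nodes is a finitely supported probability distribution on walks between them.

**Definition 4.1.** *A graph has toll factor $K$ if the following holds for every finite $\Omega$ and all vector lengths $\ell_e\in(0,\infty)^\Omega$. There are random routes $P_{st}$ and vector tolls $m_e\ge0$ such that*

*(a) $\mathbb E\,\ell(P_{st})\le m(\gamma)$ for every pair $s,t$ and every simple $s$–$t$ path $\gamma$;*

*(b) $\|m_e\|\le K\|\ell_e\|$ for every edge $e$.*

Condition (a) says that in each scenario, the tolls on any path the optimum might choose pay for the oblivious route.

**Lemma 4.2.** *If $G$ has toll factor $K$, then for any resistances it has an oblivious scheme with competitive ratio at most $K^p$.*

We obtain tolls from the following construction. Let $w_j$, for $j\in\mathbb Z$, be positive scalar edge lengths with
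$$w_j/16\le w_{j+1}\le w_j/4, \tag{4.2}$$
and let $d_j$ be the shortest-path metric of $w_j$. Take a cover $\mathcal C_j$ for $w_j$ from Fact 2.4, and choose a *hub* in each cluster.

A *level-$j$ highway* is a pair $(C,C')\in\mathcal C_j\times\mathcal C_{j+1}$ with $C\cap C'\ne\emptyset$. By (4.2), its two hubs are at $d_j$-distance at most $\Gamma=17\beta$. The highway *touches* an edge if $C\cap C'$ contains an end of that edge. At most $2\sigma^2$ highways of each level touch a given edge.

Suppose that each highway is given a random route between its hubs, which is trivial if the hubs coincide. Let $Z_j(e)$ be the sum of the expected vector lengths of the routes of all level-$j$ highways that touch $e$.

Call level $j$ *low* for $e$ if $w_j(e)\ge1/8$, and *middle* for $e$ if $1/(8n)\le w_j(e)<1/8$. Each edge has at most $1+\log_4n$ middle levels.

**Lemma 4.3.** *There are random routes $P_{st}$ that satisfy Definition 4.1(a) with the tolls*
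$$m_e=2\sum_{j\text{ low for }e}Z_j(e)\;+\;16\max_{j\text{ middle for }e}w_j(e)Z_j(e). \tag{4.3}$$

An empty maximum is zero. We show how the two lemmas give Theorem 2.2, and then prove them. From now on, $y_e=\|\ell_e\|$.

*Proof of Theorem 2.2.* Take $w_j=8^{-j}y$ and arbitrary hubs, and route each highway along a shortest path. Then $\|Z_j(e)\|\le2\sigma^2\Gamma\,8^j$.

Low levels satisfy $8^j\le8y_e$, so the sum in (4.3) has norm $O(y_e)$. Each term of the maximum has norm $O(y_e)$, and there are $O(\log n)$ terms. By (4.1), the toll factor is $O((\log n)^{1/q})$. Now apply Lemma 4.2, noting that $p/q=p-1$. ∎

*Proof of Lemma 4.2.* Let $\mathcal F$ be the compact convex set of routings with all $|f_{st}(e)|\le1$. Fix finitely many demands $(D^\omega)_{\omega\in\Omega}$. Let $M(f)$ be the array of the loads of $f$, indexed by $E\times\Omega$. Let $F$ be the corresponding array when each $D^\omega$ is routed optimally. On such arrays we use the dual norms
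$$N(M)=\Big(\sum_{e,\omega}r_e|M_{e,\omega}|^p\Big)^{1/p},\qquad N^*(\ell)=\Big(\sum_e r_e^{1-q}\|\ell_e\|^q\Big)^{1/q}.$$

Take a positive $\ell$ with $N^*(\ell)\le1$, and apply Definition 4.1. Erase the loops from $P_{st}$, and let $f_{st}$ be the expected unit flow along the resulting path. Then $f\in\mathcal F$. Decomposing the optimal flows into simple paths and cycles, and using (a) and (b), gives
$$\langle\ell,M(f)\rangle\le\sum_\omega\sum_{\{s,t\}}D^\omega_{st}\,\mathbb E\,\ell(P_{st})_\omega\le\langle m,F\rangle\le K\,N(F).$$
By continuity, $\min_{f\in\mathcal F}\langle\ell,M(f)\rangle\le K\,N(F)$ for every nonnegative $\ell$ with $N^*(\ell)\le1$.

The pairing is convex in $f$ and linear in $\ell$. The minimax theorem therefore gives a single $f\in\mathcal F$ with $N(M(f))\le K\,N(F)$, that is,
$$\sum_\omega\big(\mathrm{cost}(f,D^\omega)-K^p\,\mathrm{OPT}(D^\omega)\big)\le0.$$
Rescaling the demands gives such an $f$ for every convex combination of these terms. A second application of the minimax theorem gives an $f$ that makes every term nonpositive.

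So the closed sets $\{f\in\mathcal F:\mathrm{cost}(f,D)\le K^p\,\mathrm{OPT}(D)\}$ have the finite intersection property. By compactness, they all have a common point. ∎

*Proof of Lemma 4.3.* For each node $s$, choose a cluster $C_j(s)\in\mathcal C_j$ that contains the $d_j$-ball of radius 1 around $s$. For all sufficiently negative $j$, this cluster is $\{s\}$.

Given $s\ne t$, let $k$ be the least integer with $d_k(s,t)\le1/2$. From $s$, follow the highways $(C_j(s),C_{j+1}(s))$ for $j<k$, in increasing order. From $t$ do the same, except that the last highway is $(C_{k-1}(t),C_k(s))$. Both halves end at the hub of $C_k(s)$, and together they form $P_{st}$.

In each half, both clusters of the level-$j$ highway contain the $d_j$-ball of radius 1 around the starting node. This follows from (4.2). For the last highway from $t$, note that $d_{k-1}(t,v)\le1$ implies $d_k(s,v)\le\frac12+\frac14$.

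Let $\gamma$ be a simple $s$–$t$ path. We show that $m(\gamma)/2$ pays for the half that starts at $s$. The same argument applies to the other half.

For $j<k$ we have $w_j(\gamma)>1/2$. Let $\gamma_j$ be the shortest initial segment of $\gamma$ whose $w_j$-length exceeds $1/2$. Then $\gamma_{j-1}\subseteq\gamma_j$, and the level-$j$ highway touches every edge of $\gamma_j$.

If $j$ is low for some edge of $\gamma_j$, charge the whole highway to that edge. These charges are covered by half of the first term of (4.3).

Otherwise $w_j(\gamma_{j-1})\le1/4$. Indeed, the last edge of $\gamma_{j-1}$ contributes less than $1/8$, and the others contribute at most $\frac14\cdot\frac12$. The edges of $\gamma$ with $w_j(e)<1/(8n)$ have total length less than $1/8$. Hence the edges of $\gamma_j\setminus\gamma_{j-1}$ for which $j$ is middle have total $w_j$-length at least $1/8$. Charging $8w_j(e)Z_j(e)$ to each of them pays for the highway.

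The segments $\gamma_j\setminus\gamma_{j-1}$ are disjoint, so each edge receives at most one charge of this second kind. It is covered by half of the second term of (4.3). ∎

## 5 Small treewidth can't be much worse

We now prove Theorem 2.3. Fix vector lengths $\ell$, and a tree decomposition from Fact 2.5 with bags $B_v$. To avoid confusion, we call the points of the tree *vertices* and those of $G$ *nodes*.

Assign every edge of $G$ to one vertex whose bag contains both its ends. Let $E_v$ be the set of edges assigned to the subtree rooted at $v$. A *link* $h=(v,\{a,a'\})$ consists of a vertex $v$ and two distinct nodes of $B_v$ that are joined by a path in $E_v$. The simple $a$–$a'$ paths in $E_v$ are the *paths of $h$*.

Choose $J=O(\log n)$ with $J\ge3+\log_4n$, so large that every root-to-leaf path of the tree carries at most $J$ links and has at most $J$ nodes in its bags. Put
$$\alpha=\big(\sqrt J/\ln J\big)^{1/q}\ge1.$$

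**Lemma 5.1.** *One can give each link $h=(v,\{a,a'\})$ a number $\lambda_h>0$, a penalty $x_h:E\to[0,\infty)$, and a random $a$–$a'$ route with expected vector length $z_h$, and give each edge $e$ a vector $A_e\ge0$, so that:*

*(a) every path $g$ of $h$ has $y(g)+\alpha\,x_h(g)\ge\lambda_h$;*

*(b) $\|z_h\|\le\lambda_h$, and $z_h\le\lambda_hA_e$ for every $e\in E_v$;*

*(c) $\|A_e\|^q\le J/\alpha^q$ for every edge $e$;*

*(d) $x_h(e)\le y_e$ and $\sum_hx_h(e)^q=O(\log J)\,y_e^q$ for every edge $e$.*

Again we postpone the proof and first derive the theorem.

*Proof of Theorem 2.3.* We specify the lengths, hubs and routes in Lemma 4.3.

**Lengths.** For each link let
$$I_h=\{j\in\mathbb Z:\ 8^j/J^2\le\lambda_h\le2\alpha\Gamma\,8^j\}.$$
This is a nonempty interval of $O(\log J)$ integers. Define
$$X_j(e)=\max_h2^{-\mathrm{dist}(j,I_h)}x_h(e),\qquad w_j(e)=8^{-j}\big(y_e+\alpha X_j(e)\big).$$
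Since $X_j/2\le X_{j+1}\le2X_j$, condition (4.2) holds. By (d), $X_j(e)\le y_e$ and
$$\sum_jX_j(e)^q\le\sum_hx_h(e)^q\sum_j2^{-q\,\mathrm{dist}(j,I_h)}=O(\log^2J)\,y_e^q. \tag{5.1}$$

**Hubs.** A cluster is connected, so the vertices whose bags meet it form a subtree. Call the highest of these vertices the *top* of the cluster. Choose the hub among the nodes of the cluster in the bag of its top.

**Routes.** Consider a level-$j$ highway $(C,C')$. Some bag meets $C\cap C'$, so both tops are ancestors of a common vertex. (A vertex counts as its own ancestor.) Let $Q$ be the tree path from the root to the lower of the two tops, and let $U$ be the union of the bags on $Q$. Both hubs lie in $U$.

An edge touched by the highway is assigned to a vertex whose bag meets both clusters. Therefore
$$e\in E_v\quad\text{for every }v\in Q\text{ and every edge }e\text{ touched by the highway}. \tag{5.2}$$

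Take a $w_j$-shortest path between the hubs, and cut it at the nodes of $U$ into at most $J$ pieces. We claim that each piece is a path of a link at a vertex of $Q$.

This is clear if the piece is a single edge assigned to a vertex of $Q$. Otherwise, since its interior nodes avoid $U$, all its edges are assigned within one component of the tree minus $Q$. That component hangs from some $v\in Q$, so the piece lies in $E_v$. Each end of the piece occurs both in a bag of the component and in a bag on $Q$, and hence lies in $B_v$. This proves the claim.

The route of the highway is obtained by replacing each piece by the random route of its link.

**The length of a route.** Let $g$ be a piece, with link $h$. By (a) and (d),
$$\lambda_h\le2\alpha\,y(g)\le2\alpha\Gamma\,8^j.$$
So either $\lambda_h<8^j/J^2$, or $j\in I_h$. The values $\lambda_h$ of the first kind sum to at most $8^j/J$. For the second kind we have $X_j\ge x_h$, and (a) gives $\lambda_h\le8^jw_j(g)$. These values sum to at most $\Gamma\,8^j$.

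Now apply (b) and (5.2), and sum over the at most $2\sigma^2$ level-$j$ highways that touch an edge $e$. We obtain
$$\|8^{-j}Z_j(e)\|=O(1),\qquad 8^{-j}Z_j(e)\le2\sigma^2\Gamma\,A_e+\eta_j(e), \tag{5.3}$$
where $\eta_j(e)\ge0$ accounts for the pieces of the first kind and has norm $O(1/J)$.

**The tolls.** Low levels satisfy $8^j\le16\alpha y_e$. By (5.3), the sum in (4.3) has norm $O(\alpha y_e)$. The maximum in (4.3) is at most
$$2\sigma^2\Gamma\,y_eA_e\;+\;y_e\sum_{j\text{ middle}}\eta_j(e)\;+\;\alpha\max_{j\text{ middle}}X_j(e)\,8^{-j}Z_j(e).$$
The first term has norm $O(J^{1/q}/\alpha)\,y_e$, by (c). The second has norm $O(y_e)$, because there are at most $J$ middle levels. The third has norm $O(\alpha(\log J)^{2/q})\,y_e$, by (4.1), (5.1) and (5.3).

With our choice of $\alpha$, the toll factor is $O\big((\sqrt J\log J)^{1/q}\big)$. Lemma 4.2 completes the proof. ∎

*Proof of Lemma 5.1.* Order the links at each vertex arbitrarily. The *predecessors* of a link are the earlier links at its vertex and all links at proper ancestors of that vertex.

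We treat the links from the root downwards. Each link $h$ receives a probability vector $u_h$ on $\Omega$. Its *history* $S_h$ is the sum of $u_h$ and the vectors of its predecessors.

**One link.** Let $h$ be a link at $v$, and let $S$ be the sum of the vectors of its predecessors. For a distribution $\pi$ on the paths of $h$, let $z>0$ be the expected vector length. There is a unique $\theta>0$ for which
$$u=\max\big\{(z/\theta)^q-S,\ 0\big\}$$
has coordinate sum 1. Indeed, that sum is continuous in $\theta$, goes from $\infty$ to 0, and is strictly decreasing while it is positive. It follows that $\theta$ and $u$ depend continuously on $\pi$. Moreover,
$$z\le\theta\,(S+u)^{1/q},\quad\text{with equality wherever }u_\omega>0. \tag{5.4}$$

Define
$$\xi_\omega=\frac{u_\omega}{(S_\omega+u_\omega)^{1/q}},\qquad x(e)=\langle\xi,\ell_e\rangle\ \text{ for }e\in E_v,$$
with $\xi_\omega=0$ when $u_\omega=0$, and $x(e)=0$ outside $E_v$. Since $\xi\le u^{1/p}$, the vector $\xi$ is continuous in $\pi$, and Hölder's inequality gives $x(e)\le y_e$. By (5.4), $\langle\xi,z\rangle=\theta$.

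Map $\pi$ to the set of distributions supported on those paths of $h$ that are shortest for $y+\alpha x$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point.

Use the fixed point as the route of $h$, with its $z$, $u$ and $x$ as $z_h$, $u_h$ and $x_h$. Let $\lambda_h$ be the length of a shortest path of $h$ under $y+\alpha x_h$. Then (a) holds, and for a random path $P$ drawn from the fixed point,
$$\lambda_h=\mathbb E\,y(P)+\alpha\theta .$$
Consequently
$$\|z_h\|\le\mathbb E\,y(P)\le\lambda_h,\qquad z_h\le\frac{\lambda_h}{\alpha}\,S_h^{1/q}. \tag{5.5}$$

**One edge.** Fix an edge $e$. The links at vertices $v$ with $e\in E_v$ form a sequence $h_1,\dots,h_k$ with $k\le J$, in which the predecessors of $h_i$ are $h_1,\dots,h_{i-1}$. Write $u_i$ and $S_i$ for their vectors and histories, and put
$$A_e=S_k^{1/q}/\alpha .$$
Since $S_i\le S_k$, (5.5) gives (b). The coordinates of $S_k$ sum to $k$, which gives (c).

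It remains to prove the second part of (d). Coordinates with $S_{k,\omega}=0$ contribute nothing, and we discard them. Call $\omega$ *early at step $i$* if $S_{i,\omega}<S_{k,\omega}/J^p$, and *late* otherwise. Split $x_{h_i}(e)=x_i'+x_i''$ into the contributions of early and late coordinates.

The early coordinates of $u_i$ sum to at most $J^{1-p}$. By Hölder's inequality, $x_i'\le J^{-1/q}y_e$, and so
$$\sum_i(x_i')^q\le y_e^q.$$

For late coordinates, write $\xi_\omega=u_{i,\omega}^{1/p}\,(u_{i,\omega}/S_{i,\omega})^{1/q}$. Hölder's inequality now gives
$$(x_i'')^q\le\sum_{\omega\text{ late at step }i}\frac{u_{i,\omega}}{S_{i,\omega}}\,\ell_{e,\omega}^q .$$
Fix $\omega$. At its first late step the fraction is at most 1. At each later step it is at most $\ln(S_{i,\omega}/S_{i-1,\omega})$, and these logarithms sum to at most $p\ln J$. Therefore
$$\sum_i(x_i'')^q\le(1+p\ln J)\,y_e^q .$$
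The triangle inequality in $\ell_q$ combines the two estimates into (d). ∎

## 6 Conclusions

For multicommodity traffic, the separation between oblivious and online routing found in [11] already occurs on planar networks of treewidth 3 and degree 3. For every fixed $\tau\ge3$, the worst-case oblivious ratio for average latency on networks of treewidth at most $\tau$ is $(\log n)^{1/2+o(1)}$.

For planar networks in general, we have located the ratio only between $\Omega(\sqrt{\log n})$ and $O(\log n)$. The argument of Section 5 needs each edge to lie below $O(\log n)$ links, and planar separators are too large to provide this.

Our lower bound uses both $K_4$ minors and many targets. We do not know whether a constant ratio is possible on series-parallel networks, or on planar networks with a single target. Finally, our upper bounds rest on minimax and fixed point arguments, and we have not given efficient algorithms for finding the schemes.
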